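# Partitions into Perfect Multiple $b$-Burst Deletion-Correcting Codes over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bursts of deletions arise in DNA-based storage and in file synchronization. For one deletion, the Varshamov–Tenengolts codes partition all binary words of a given length into perfect codes. In this paper, we show that the same structure exists for multiple bursts over large alphabets. Specifically, for fixed $n,t,b$ with $n\ge\max\{4,tb+2\}$ and every sufficiently large $q$, the $q$-ary words of length $n$ can be partitioned into perfect codes correcting $t$ bursts of exactly $b$ deletions. No congruence condition on $q$ is needed. Consequently, in this range, the minimum number of messages for deterministic one-way synchronization is exactly the size of an insertion ball. For $n=tb+1$, we show that the statement fails for infinitely many $q$. The proof uses the design theorem of Glock, Kühn, Lo and Osthus, and gives neither an explicit partition nor a practical bound on $q$.

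## I. Introduction

Deletions destroy the alignment between a sender and a receiver. In DNA-based storage and in file editing they often affect consecutive symbols, which has led to a large literature on burst-deletion-correcting codes; see [1] and the references therein.

The benchmark in this area is the family of Varshamov–Tenengolts (VT) codes [2]. These $n+1$ codes partition the binary words of length $n$, and each is a perfect single-deletion-correcting code [3]. A sender holding an arbitrary word can therefore repair one deletion by naming one of $n+1$ classes. This is exactly the number of candidates that the receiver has to distinguish, so the sender would gain nothing from seeing the received word.

In this paper, we prove the same exact statement for any fixed number of bursts of any fixed length, provided that $n\ge4$, at least two symbols survive, and the alphabet is sufficiently large. We begin with the relevant earlier work and then describe the results.

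### A. Previous Work and Relevant Results

Let $\Sigma_q=\{0,\dots,q-1\}$, and let $n,t,b$ be positive integers with $n>tb$. For $x\in\Sigma_q^n$, the ball $D_t^b(x)$ consists of the words obtained by deleting $t$ disjoint intervals of $b$ positions. A *$(t,b)$-burst-deletion-correcting code* is a set of words with pairwise disjoint balls. It is *perfect* if these balls partition $\Sigma_q^{n-tb}$. Let $M_q(n,(t,b))$ be the largest size of a code, and let $\chi_q(n,(t,b))$ be the least number of codes that partition $\Sigma_q^n$.

Lan *et al.* [4] proved that the insertion ball $I_t^b(y)=\{x\in\Sigma_q^n:y\in D_t^b(x)\}$ has size

$$\Lambda_q=q^{t(b-1)}\sum_{i=0}^t\binom{n-tb+t}{i}(q-1)^i \tag{1}$$

for every $y\in\Sigma_q^{n-tb}$. A code meets each insertion ball at most once. Hence $\chi_q(n,(t,b))\ge\Lambda_q$, and a partition into codes has exactly $\Lambda_q$ classes if and only if all its classes are perfect.

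Equality holds for $q=2$ and $t=b=1$ by the VT partition; see Cullina *et al.* [5] for this coloring viewpoint. It also holds for $q=2$, $t=1$ and $b=2$, since Levenshtein's construction [6] has $2n=\Lambda_2$ classes. Individual perfect codes over general alphabets have been constructed from designs for $b=1$ and short lengths [3], [7]–[9].

For fixed $n,t,b$ and $q\to\infty$, Wang *et al.* [1] determined $M_q(n,(t,b))$ asymptotically when $b\mid n$, extending the case $b=1$ in [10]. They viewed codes as matchings in the hypergraph of deletion balls, which is $\Lambda_q$-regular and has codegree $o(\Lambda_q)$. Their estimates and Kahn's coloring theorem [11] give $\chi_q(n,(t,b))=(1+o(1))\Lambda_q$. The question considered here is whether this regular hypergraph splits exactly into perfect matchings.

For Steiner systems, the analogous partitions are called large sets, and Keevash [13] proved that they exist for large orders under the necessary divisibility conditions. That theorem does not cover words with repeated symbols, whose balls have different sizes. The regime of fixed $q$ and growing $n$, in which En Gad [15] recently improved the known redundancy, is not treated here.

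### B. Our Results

The contributions of this paper are the following.

- First, we analyze the lattice generated by burst-deletion balls (Theorem 1). Once lower-order conditions are met, ordinary deletions leave one family of congruences modulo $t+1$, and bursts of length $b\ge2$ leave none.
- Second, for fixed $n,t,b$ with $n\ge\max\{4,tb+2\}$, we prove that
$$\chi_q(n,(t,b))=\Lambda_q\qquad\text{for all sufficiently large }q$$
(Theorem 2). This determines the exact cost of deterministic one-way synchronization in this range.
- Finally, we show that the condition $n\ge tb+2$ cannot be dropped (Proposition 1). The only remaining triple is $(n,t,b)=(3,1,1)$, which we do not settle.

Table I compares these statements with the earlier ones.

**Table I. Results on $\chi_q(n,(t,b))$.**

| Parameter regime | Value | Reference |
|---|---|---|
| $q=2$, $t=b=1$ | $\Lambda_2=n+1$ | [2], [3], [5] |
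| $q=2$, $t=1$, $b=2$ | $\Lambda_2=2n$ | [6] |
| fixed $n,t,b$, $q\to\infty$ | $(1+o(1))\Lambda_q$ | [1] with [11] |
| $n\ge\max\{4,tb+2\}$, $q\ge q_0(n,t,b)$ | $\Lambda_q$ | Theorem 2 |
| $n=tb+1$, large $q\equiv1\pmod{t+1}$ | more than $\Lambda_q$ | Proposition 1 |

Section II introduces the notation. Section III proves the required properties of deletion balls, and Section IV constructs the partition. Section V treats $n=tb+1$, and Section VI concludes.

## II. Notations

Put $d=tb$, $k=n-d$, $B=\binom{k+t}{t}$ and $[m]=\{1,\dots,m\}$. We abbreviate $D_t^b$ and $I_t^b$ to $D$ and $I$. Until the end of Section IV, we assume $k\ge2$ and $n\ge4$.

A *pattern* is a set $J=\{i_1<\dots<i_k\}\subseteq[n]$ with $i_l\equiv l\pmod b$ for all $l$. There are $B$ patterns, and $D(x)$ is the set of restrictions $x_J$. Setting $i_0=0$, we call $J$ *leftmost in $x$* if there are no $l,p$ with
$$i_{l-1}<p<i_l,\qquad p\equiv i_l\pmod b,\qquad x_p=x_{i_l}.$$
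By greedy embedding, every word of $D(x)$ comes from exactly one leftmost pattern. This corresponds to the maximal representation in [1].

We work over the infinite alphabet $\{0,1,2,\dots\}$. The positive symbols are called *letters*; the symbol $0$ is not a letter. A *renaming* is a permutation of the letters, and a letter is *new* if it has not been used so far. The *support* of an object is its set of letters.

A *color* is a word $c\in I(0^k)$. There are $\Lambda_q$ colors over $\Sigma_q$. A color has at most $d$ distinct letters, and it is *generic* if it has exactly $d$. Up to renaming, there are $B$ generic colors.

An *item* is either a word $x$ of length $n$, or a *pair* $(y,c)$ consisting of a word of length $k$ and a color. A *block* $\beta=(x,c)$ consists of a word of length $n$ and a color. It *covers* the items in the formal sum
$$\partial\beta=x+\sum_{y\in D(x)}(y,c).$$
We identify finite sets with their formal sums, and all combinations have integer coefficients. A *packing* is a finite set of blocks that covers no item twice.

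It suffices to find a set of blocks over $\Sigma_q$ that covers every item over $\Sigma_q$ exactly once. Indeed, each word then receives one color, and each color class is a perfect code. Encoding the classes by tuples of vertices follows [13]; here the tuples use the alphabet of the code itself.

The *level* of an item is the size of its support. The *rank* of a block is the size of its support minus $d$. A block of rank $j$ covers only items of level at least $j$. Let $L_j$ be the group generated by all $\partial\beta$ with $\beta$ of rank at least $j$. In particular, $L_{n+1}=0$.

Let $S$ be a finite set of letters, and let $u$ be an object whose support contains $S$. Its *trace* $\operatorname{tr}_S(u)$ is its orbit under the renamings that fix $S$ pointwise. We put $\operatorname{tr}_S(u)=0$ if $u$ misses a letter of $S$, and extend linearly. A combination is *$(\omega,j)$-null* if all coefficients of its traces on sets of size less than $j$ are divisible by $\omega$. Since $\operatorname{tr}_S(\partial\beta)$ depends only on $\operatorname{tr}_S(\beta)$, the map $\partial$ preserves this property.

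Assign to the letters $a\in S$ distinct *twins* $a'\notin S$, and put
$$\Delta_S=\prod_{a\in S}\bigl(1-(a\ a')\bigr),$$
where $(a\ a')$ is a transposition. These are the octahedra of integral design theory [17], [18]. We apply $\Delta_S$ only to objects $u$ containing no twin. Then $\Delta_Su=0$ if $u$ misses a letter of $S$. Moreover,
$$\operatorname{tr}_T(\Delta_Su)=0\quad\text{unless $T$ meets every set }\{a,a'\}. \tag{2}$$

Let $W_e$ be the sum of all items with support $e$. It is nonzero whenever $|e|\le n$. A *signed hypergraph* $\Phi$ is a finitely supported integer function on the sets of at most $n$ letters. Write
$$W(\Phi)=\sum_e\Phi(e)W_e,\qquad \deg_l\Phi(S)=\sum_{e\supseteq S,\ |e|=l}\Phi(e).$$
If $\sigma$ is the nonzero trace on $S$ of an item of level $l$, then
$$\text{the coefficient of $\sigma$ in }\operatorname{tr}_SW(\Phi)\text{ is }(l-|S|)!\,\deg_l\Phi(S). \tag{3}$$
For an integer $m\ge n$, we call $\Phi$ *$(\omega,m)$-balanced* if
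$$\deg_l\Phi(S)\equiv\Phi(S)\binom{m-|S|}{l-|S|}\pmod\omega\qquad\text{whenever }|S|<l\le n. \tag{4}$$
The integer $m$ plays the role of $q-1$. The indicator of all subsets of $[m]$ of size at most $n$ satisfies (4) with equality.

## III. Properties of $(t,b)$-Burst-Deletion Balls and Their Lattices

In this section, we identify two invariants and use them to give a criterion for membership in $L_{j+1}$. We then show that there are enough blocks to satisfy the resulting congruences locally.

### A. Two Invariants

Define a linear map on items by
$$\pi(y,c)=y,\qquad \pi(x)=-\sum_{y\in D(x)}y.$$

The second invariant is needed only for $b=1$. A *short pair* $(z,c)$ consists of a word of length $k-1$ and a color. Let $I_1(z)$ be the set of words obtained by inserting one symbol into $z$. The *defect* at $(z,c)$ of a combination $v$ of items is
$$\sum_{y\in I_1(z)}v(y,c)\pmod{t+1}.$$

The *weight* $\operatorname{wt}_e(v)$ lists the coefficients in $v$ of the items with support $e$. If $b=1$, it also lists the defects at the short pairs with support $e$. Let $\tau_e$ be the weight in which every item has coefficient $1$ and every defect equals $km+1$.

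**Lemma 1.** The following hold.

1. $\pi(\partial\beta)=0$ for every block $\beta$, and $\pi(W_e)=0$ for every $e$.
2. If $v\in L_{j+1}$ and $|e|=j$, then $\operatorname{wt}_e(v)=0$.
3. If $\Phi$ is $(\omega,m)$-balanced and $t+1$ divides $\omega$, then $\operatorname{wt}_e(W(\Phi))=\Phi(e)\tau_e$.

*Proof.* The first identity is immediate. Applying (1) over the alphabet $e\cup\{0\}$ gives $\sum_{e'\subseteq e}\pi(W_{e'})=0$. The second identity follows by induction on $|e|$.

In parts 2 and 3, only the defects need checking. Let $b=1$, and let $(z,c)$ have support $e$ of size $j$. A block of rank greater than $j$ can contribute to this defect only if it is $(x,c)$ with $z$ a subsequence of $x$. The other $t+1$ positions of $x$ must then carry distinct letters outside $e$. Thus $|D(x)\cap I_1(z)|=t+1$, proving part 2.

The set $I_1(z)$ contains $kj+1$ words over $e\cup\{0\}$, and $k$ words for each further letter. By (4), the defect of $W(\Phi)$ is
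$$(kj+1)\Phi(e)+k\deg_{j+1}\Phi(e)\equiv(km+1)\Phi(e).\qquad\blacksquare$$

**Example 1.** Let $n=4$, $t=b=1$ and $z=12$. The ball of $1234$ meets $I_1(z)$ in $\{123,124\}$, whereas the ball of $1233$ meets it only in $\{123\}$. Thus a repeated letter can change a defect.

### B. A Criterion for Membership in the Lattice

The next lemma shows that the congruence modulo $t+1$ is the only one that survives when a repeated letter is available.

**Lemma 2.** Consider an alphabet in which infinitely many letters are declared *free*. Let $\phi$ map the words of length $k$ containing a free letter to an abelian group. Suppose that $\phi$ is invariant under permutations of the free letters, and that
$$\sum_{y\in D(x)}\phi(y)=0 \tag{5}$$
whenever $x$ has at least $d+1$ distinct free letters.

1. We have $\phi(y)=0$ unless $b=1$ and exactly one position of $y$ carries a free letter.
2. Let $b=1$, and let $z$ have length $k-1$ and no free letter. Then $\phi$ has the same value on all words obtained by inserting a free letter into $z$. This value is annihilated by $t+1$.
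3. If $\phi$ is defined on all words of length $k$, and (5) also holds whenever $x$ has $d$ distinct free letters, then $\phi=0$.

*Proof.* A *singleton* of a word is a free letter occurring once in it. A *nest* of depth $h$ in a word $w$ is a list of positions
$$p_1<\dots<p_h<p'_h<\dots<p'_1,\qquad p_i\equiv p'_i\pmod b,$$
such that all positions from $p_1$ to $p'_1$ carry singletons. Its *center* consists of the positions strictly between $p_h$ and $p'_h$. For $h=0$, the center is the whole word.

For $T\subseteq[h]$, obtain $w^T$ by copying the letter at $p_i$ to $p'_i$ for each $i\in T$. For a word $y$ of length $k$ with a given nest, put
$$\phi_h(y)=\sum_{T\subseteq[h]}(-1)^{|T|}\phi(y^T).$$

Let $x$ have length $n$ and a nest of depth $h\ge1$, and suppose that $x^{[h]}$ has at least $d+1$ distinct free letters. Say that a pattern $J$ *keeps* $i$ if $p_i,p'_i\in J$. Say that it *contracts* $i$ if $J\cap[p_i,p'_i]=\{p'_i\}$. Then $J$ is leftmost in $x^T$ if and only if it is leftmost in $x$ and contracts no member of $T$.

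Take the alternating sum of (5) over the words $x^T$, and group the terms by leftmost pattern. If $J$ neither keeps nor contracts some $i$, toggling $i\in T$ at most renames a singleton, so its terms cancel. If $J$ contracts some $i<h$, it neither keeps nor contracts $h$. Therefore
$$\sum_{J\text{ keeps }h}\phi_h(x_J)+\sum_{J\text{ contracts }h}\phi_{h-1}(x_J)=0. \tag{6}$$
Both sums range over the patterns that are leftmost in $x$ and keep $1,\dots,h-1$. The words $x_J$ carry the inherited nests.

We use (6) in two ways.

(a) Let $h\ge0$, and suppose that $\phi_{h+1}$ vanishes identically. Let $y$ have a nest of depth $h$ whose center contains a singleton $a$, and suppose that $y^{[h]}$ has at least two distinct free letters. Insert $d$ new free letters immediately before $a$. Extend the nest by the first inserted position and the position of $a$. The resulting word satisfies the hypothesis of (6) at depth $h+1$. The only pattern contracting $h+1$ deletes exactly the inserted letters, and it is leftmost. Hence $\phi_h(y)=0$.

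(b) Let $h\ge1$, and suppose that $\phi_h$ vanishes on all nests with nonempty center. Given $y$ with an empty center, insert $d$ new free letters there and apply (6). No pattern contracts $h$, since that would delete $d+1$ positions. One term is $\phi_h(y)$, and all others have nonempty center. Hence $\phi_h(y)=0$.

There are no nests with $2h>k$. Downward induction using (a) and (b) gives $\phi_h=0$ for all $h\ge1$. Now (a) with $h=0$ shows that $\phi$ vanishes on every word containing a singleton and another free letter. Call such a word *rich*.

Suppose that $y$ has a repeated free letter. Append $d$ new free letters to obtain $x$. Each word of $D(x)\setminus\{y\}$ retains a new letter. If it retains only one, it loses only one position of $y$, and so it retains an old free letter. All these words are rich, and (5) gives $\phi(y)=0$.

Suppose next that $b\ge2$ and $y$ has exactly one free position. Since $k\ge2$, some end symbol of $y$ is not free. Attach $d$ new free letters at that end. A word retaining exactly one new letter loses exactly one position of $y$. This must be the end position, because deleted intervals have length at least two. Again every word of $D(x)\setminus\{y\}$ is rich. This proves part 1.

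For part 2, let $\alpha_i$ be the value of $\phi$ when a free letter is inserted in gap $i$ of $z$. Insert $t+1$ distinct free letters into $z$, with $G_i$ of them in gap $i$. By part 1 and (5), $\sum_iG_i\alpha_i=0$. This holds for all nonnegative $G_i$ with sum $t+1$, which proves the claim.

For part 3 with $b=1$, append to $z$ a doubled free letter followed by $t-1$ further distinct free letters. Equation (5) shows that the common value $\alpha_i$ is also annihilated by $t$, so it is zero. Thus, for every $b$, the function $\phi$ vanishes on all words with a free letter. Appending $d$ distinct free letters to any other word $y$ now gives $\phi(y)=0$. $\blacksquare$

**Theorem 1.** There is a positive multiple $\omega_*$ of $t+1$, depending only on $n,t,b$, with the following property. Let $0\le j\le n$, and let $v$ be an $(\omega_*,j)$-null combination of items of level at least $j$. If $\pi(v)=0$ and $\operatorname{wt}_e(v)=0$ for every $j$-set $e$, then $v\in L_{j+1}$.

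*Proof.* By the weight condition, all items of $v$ have level greater than $j$. Let $v'$ be the part of $v$ consisting of pairs, and let $L'$ be the group of the corresponding parts of elements of $L_{j+1}$.

*Step 1: It suffices to prove $v'\in L'$.* If this holds, subtracting an element of $L_{j+1}$ leaves a combination $\sum_xa_xx$ of words of level greater than $j$. This combination lies in the kernel of $\pi$. It therefore equals $\sum_xa_x\partial(x,c_*)$, where $c_*$ is a generic color on new letters. All these blocks have rank greater than $j$.

*Step 2: Differences of order at least $j$.* Let $\Gamma$ be the free abelian group on the pairs of level greater than $j$, modulo $L'$. Let $P_s\subseteq\Gamma$ be generated by the classes of all $\Delta_S(y,c)$ with $|S|=s$, for all choices of twins. Then $P_0=\Gamma$ and $P_{n+1}=0$.

Let $s\ge j$, and suppose that $P_{s+1}=0$. Fix an $s$-set $S$, its twins, and a color $c$ containing no twin. Remove the twins from the alphabet, and declare free the letters outside $S\cup\operatorname{supp}(c)$. Put
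$$\phi(y)=\Delta_S(y,c)\in\Gamma.$$
This is defined whenever $y$ has a free letter: either $(y,c)$ has level greater than $j$, or it misses a letter of $S$ and the difference is zero.

Replacing one free letter by a new one changes $\phi(y)$ by an element of $P_{s+1}$. Hence $\phi$ is invariant under permutations of the free letters. Let $x$ have at least $d+1$ distinct free letters. Either $(x,c)$ misses a letter of $S$, or it has rank greater than $j$. In both cases (5) holds, since $L'$ is invariant under renaming. Thus Lemma 2 applies. If $|S\cup\operatorname{supp}(c)|>j$, the same reasoning verifies the hypothesis of its third part.

By downward induction, $P_s=0$ for all $s>j$. Taking $s=j$ gives $P_j=0$ when $b\ge2$. When $b=1$, every nonzero generator of $P_j$ equals
$$\Delta_S(zo,c), \tag{7}$$
where $(z,c)$ is a short pair with support $S$ and $o$ is any new letter. Moreover, $(t+1)P_j=0$.

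*Step 3: The group $\Gamma$ has finite exponent.* We show by downward induction that every $P_s$ has zero image in $\Gamma\otimes\mathbb Q$. Define $\phi$ as above, with values in this space, on the words $y$ for which $(y,c)$ has level greater than $j$. It is invariant by the induction hypothesis.

If $\phi\ne0$, choose $y$ with $\phi(y)\ne0$ whose suffix of singletons is longest, say of length $f$. Append $d$ new free letters. The resulting block has rank greater than $j$. Its ball contains $\binom{f+t}{t}$ renamings of $y$, and all its other words have a longer suffix of singletons. Thus $\binom{f+t}{t}\phi(y)=0$, a contradiction.

Hence $\Gamma$ is a torsion group. There are finitely many pairs up to renaming, so its exponent is finite. Let $\omega_*$ be a common multiple of $t+1$ and these exponents for $0\le j\le n$.

*Step 4: Expansion of $v'$.* Take new letters $o_1,\dots,o_n$. For each pair $u$ occurring in $v'$, list its letters in order of first appearance and give the $i$th letter the twin $o_i$. Let $u^{(S)}$ be obtained by replacing the letters outside $S$ by their twins. Expanding the identity operator gives
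$$u=\sum_{S\subseteq\operatorname{supp}(u)}\Delta_Su^{(S)}. \tag{8}$$
The term indexed by $S$ depends only on $\operatorname{tr}_S(u)$.

Sum (8) with the coefficients of $v'$. The terms with $|S|<j$ have total coefficients divisible by $\omega_*$, so they vanish in $\Gamma$. Those with $|S|>j$ vanish by Step 2. Thus the class of $v'$ lies in $P_j$, which finishes the proof for $b\ge2$.

For $b=1$, write this class as a combination of terms (7) with one common new letter $o$. Removing $o$ gives a combination $\zeta$ of short pairs with supports of size $j$. By (2), all its traces on smaller sets vanish. By Lemma 1, the coefficient of $(z,c)$ in $\zeta$, for $(z,c)$ avoiding $o$, is congruent to the defect of $v$ there. Hence $\zeta=(t+1)\zeta'$ with $\zeta'$ integral.

Apply (8) to $\zeta'$ with new twins. Only terms with $|S|=j$ remain, so appending $o$ turns $\zeta'$ into an element of $P_j$. The class of $v'$ is $t+1$ times this element, and is therefore zero. $\blacksquare$

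### C. Local Configurations

Fix $0\le j\le n$ and a $j$-set $e$. A *configuration* on $e$ is a multiset of nonzero traces on $e$ of blocks of rank $j$. The weight of the trace of $\beta$ is $\operatorname{wt}_e(\partial\beta)$, and weights are extended additively. A configuration is *admissible* if its weight is $0$ or $\tau_e$. Let $\mathbf 1$ be the configuration containing each of the finitely many traces once.

**Lemma 3.** For every value of $m$, the following hold.

1. For every packing $\mathcal P$, some configuration on $e$ has weight $\tau_e-\operatorname{wt}_e(\partial\mathcal P)$.
2. Let $\Theta$ be a combination of traces whose weight lies in $\mathbb Z\tau_e$. For every sufficiently large multiple $\lambda$ of $t+1$, the combination $\lambda\mathbf 1+\Theta$ is a sum of admissible configurations.

*Proof.* A trace covers at most one item with support $e$, and each such item is covered by exactly $B$ traces. For a word, these correspond to the generic colors with letters outside $e$. For a pair $(y,c)$, they correspond to inserting $t$ bursts of distinct letters outside $e$ into $y$.

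In both cases, index the $B$ traces by $s=(s_0,\dots,s_k)$, where $\sum_is_i=t$ and $s_i$ bursts are inserted after the $i$th symbol of $0^k$ or $y$. Let $\kappa_s$ contain the trace with index $s$ for every item with support $e$.

Suppose for now that $b=1$, and let $(z,c)$ have support $e$. A *filler* for $(z,c)$ is a trace with color $c$ obtained by inserting into $z$ exactly $t$ distinct letters outside $e$, one of them twice within the same gap. It covers no item with support $e$. Its defect is $t\equiv-1$ at $(z,c)$ and zero at the other short pairs with support $e$.

To specify a filler, choose the $k+1$ positions occupied by $z$ and the doubled letter, and then two consecutive ones among them. Thus the number of fillers for $(z,c)$ is
$$k\binom{k+t}{k+1}=B\,\frac{kt}{k+1}. \tag{9}$$

Part 1 now follows for all $b$: cover each missing item once and, if $b=1$, add fillers.

We next compute the defect of $\kappa_s$ at $(z,c)$ for $b=1$. Let $y\in I_1(z)$ be a word over $e\cup\{0\}$. The positions whose deletion from $y$ gives $z$ form a run $[u,u']$. The ball of the trace covering $(y,c)$ meets $I_1(z)$ in $y$, in one word for each inserted letter, and in a second word for each inserted letter strictly inside this run. Its contribution is therefore
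$$1+t+s_u+\dots+s_{u'-1}.$$
As $y$ varies, the nonempty intervals $[u,u'-1]$ are exactly the runs of $z$. Hence the defect of $\kappa_s$ is $s_1+\dots+s_{k-1}=t-s_0-s_k$.

Write $\langle a\rangle$ for the least nonnegative residue of $a$ modulo $t+1$, and put $\theta=km+1$. To obtain weight $\tau_e$, it suffices to add to $\kappa_s$
$$g(s)=t-\langle s_0+s_k+\theta\rangle$$
fillers for each short pair. We claim that
$$\sum_sg(s)<B\,\frac{kt}{k+1}. \tag{10}$$

Since $\sum_ss_0=Bt/(k+1)$, the claim says that $\sum_s\langle s_0+s_k+\theta\rangle>\sum_ss_0$. Fix $s_2,\dots,s_k$, and put $\mu=s_0+s_1$. As $s_0$ runs from $0$ to $\mu$, the residues are distinct. Their sum is at least $0+1+\dots+\mu$, which proves the weak inequality.

If $k\ge3$, both $s_k=0$ and $s_k=1$ occur with $\mu=0$, and they cannot both give equality. If $k=2$, then $t\ge2$. Equality for $\mu=0$ forces $t+\theta\equiv0$, and then the residues for $\mu=1$ are $t$ and $0$, whose sum exceeds $1$. This proves (10).

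We now prove part 2 for all $b$. Let $\lambda_0$ bound the absolute values of the coefficients of $\Theta$. Remove $\lambda-\lambda_0$ copies of each $\kappa_s$ from $\lambda\mathbf 1+\Theta$. The remaining traces cover all items with support $e$ equally often, and a bounded number of times. Split the covering traces among them into groups covering each item once.

If $b=1$, add fillers to every copy and every group to make its weight $\tau_e$. This takes $\lambda\sum_sg(s)+O(1)$ fillers for each short pair. By (9) and (10), enough are available for large $\lambda$.

Finally, $\lambda\mathbf 1$ has weight $\lambda B\tau_e$. The unused traces therefore have total weight in $\mathbb Z\tau_e$. They cover no item with support $e$, so they form a configuration of weight zero. $\blacksquare$

## IV. Partitions into Perfect Codes for Arbitrary $t$ and $b$

In this section, we prove the main result.

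**Theorem 2.** Let $n,t,b$ be positive integers with $n\ge\max\{4,tb+2\}$. For every sufficiently large $q$, the set $\Sigma_q^n$ has a partition into $\Lambda_q$ perfect $(t,b)$-burst-deletion-correcting codes.

Moreover, fix pairwise disjoint $(t,b)$-burst-deletion-correcting codes of length $n$ over some finite alphabet. For all $q$ sufficiently large in terms of these codes, the partition can be chosen so that they lie in distinct classes.

We will construct finite packings that cover, for each set $e$, either all items with support $e$ or none. Their sizes will not depend on $q$, so we may use new letters freely while constructing them. We then tile the subsets of $[q-1]$ with their copies.

### A. Closed Families

In this subsection and the next, fix $m$, a modulus $\omega$, and $1\le j\le n$. All blocks have rank $j$. A set of blocks is *separated* if any two share at most $j$ letters. It is *closed* if it is finite, separated, $(\omega,j)$-null, and has an admissible trace on every $j$-set. A configuration on $e$ is *realizable* if it is the trace on $e$ of a closed family.

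**Lemma 4.** Every block belongs to a closed family. Every combination of traces on a $j$-set $e$ with weight in $\mathbb Z\tau_e$ is a combination of realizable configurations.

*Proof.* Let $d!$ divide $\lambda>0$, and suppose that $\lambda\mathbf 1$ is split into admissible parts. We first show that every part is realizable.

Take a set $U$ of $j+d$ letters, and list every block with support $U$ exactly $\lambda/d!$ times. On each $j$-set $e\subset U$, the list has trace $\lambda\mathbf 1$. For each $e$ separately, partition the list according to a renamed copy of the given splitting.

Let $R$ be a product of sufficiently large finite fields with $\omega\mid|R|$. Label the parts on $e$ by distinct elements of $R$, and let $\ell_e(\beta)$ be the label of the list entry $\beta$.

Let $E$ be the set of $j$-subsets of $U$, and put $\nu=|E|\ge j+1$. For $v=(v_a)_{a\in U}\in(R^E)^U$, define
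$$f_e(v)=\sum_{a\in e}v_a(e),\qquad K=\bigcap_{e\in E}\ker f_e.$$
Different forms $f_e$ involve disjoint variables. Hence the projection $K_T$ of $K$ onto the coordinates in $T\subseteq U$ is defined by the equations with $e\subseteq T$ alone. In particular,
$$|K_e|=|R|^{j\nu-1},\qquad |K_T|=|R|^{(j+1)(\nu-1)}\ge|R|^{j\nu}\quad\text{if }|T|=j+1.$$

Over a sufficiently large field, a bounded number of subspaces of equal codimension have a common complement. Applying this in each factor of $R$, choose a submodule $A\subseteq K$ that projects bijectively onto every $K_e$.

For each list entry $\beta$, independently choose a uniformly random $v_\beta$ satisfying $f_e(v_\beta)=\ell_e(\beta)$ for all $e$. For two entries and a $(j+1)$-set $T$, the projections of $v_\beta+A$ and $v_{\beta'}+A$ onto $T$ meet with probability at most $1/|R|$. Fix a choice for which no such projections meet.

Regard the elements of $U\times R^E$ as letters. For each entry $\beta$ and each $v\in v_\beta+A$, form a block by replacing every $a\in U$ with $(a,v_a)$. These blocks form a separated family.

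A $j$-set lying bijectively above $e$ is contained in exactly one lift of each entry whose label equals its value of $f_e$, and in no other lift. Its trace is thus a copy of a part, or is empty. Every part occurs in this way. A set of size $i<j$ with distinct first coordinates lies in exactly $|R|^{(j-i)\nu-1}$ lifts of each entry. This number is divisible by $\omega$. Sets with a repeated first coordinate lie in no block. Hence the family is closed.

By Lemma 3 with $\Theta=0$, such a family exists. It contains a renaming of every block, which proves the first statement.

For the second, take $\lambda$ to be a large multiple of $(t+1)d!$. By Lemma 3, each of $\lambda\mathbf 1$ and $\lambda\mathbf 1\pm\Theta$ splits into admissible parts. The last two splittings together split $2\lambda\mathbf 1$, so all these parts are realizable. Finally, $\Theta=(\lambda\mathbf 1+\Theta)-\lambda\mathbf 1$. $\blacksquare$

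### B. Removing Negative Blocks

The next argument adapts the splitting and elimination steps of Keevash's clique exchange method [12], [14].

**Lemma 5.** Let $\Psi$ be a combination of blocks with letters in a finite set $V$. Suppose that $\operatorname{tr}_e(\Psi)$ has nonnegative coefficients for every $j$-set $e$. Then there is a finite separated family $\mathcal Q$ such that:

1. each block of $\mathcal Q$ has at most $j$ letters in $V$;
2. $\operatorname{tr}_e(\mathcal Q)=\operatorname{tr}_e(\Psi)$ for $j$-sets $e\subseteq V$, and $\operatorname{tr}_e(\mathcal Q)$ is admissible for all other $j$-sets;
3. $\mathcal Q-\Psi$ is $(\omega,j)$-null.

*Proof.* Let $\beta$ have letters $a_1,\dots,a_{j+d}$, and take a prime $p\ge j+d$. Introduce letters $(i,\xi)$ for $\xi\in\mathbb F_p$, identifying $(i,0)$ with $a_i$. For a polynomial $g$ over $\mathbb F_p$, obtain $\beta_g$ by replacing $a_i$ with $(i,g(i))$. Put
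$$\Upsilon_0=\{\beta_g:\deg g<j\},\qquad \Upsilon_1=\{\beta_g:g\text{ is monic of degree }j\}.$$
Thus $\beta\in\Upsilon_0$.

Each $j$-set with distinct first coordinates lies in exactly one block of each family. Two blocks share fewer than $j$ letters if they belong to the same family, and at most $j$ otherwise. By interpolation, $\Upsilon_1-\Upsilon_0$ has zero trace on every set of size at most $j$. We call it an *exchange*.

View $\Psi$ as a list of signed blocks. We add exchanges in three rounds, so all traces on sets of size at most $j$ are preserved. After each round, the list will have the following property.

> (P) Any two blocks share at most $j$ letters, and every block has at most $j$ letters in $V$. Each $j$-set not contained in $V$ lies either in no block or in exactly two blocks, which have opposite signs.

*Round 1.* To *split* $\pm\beta$, replace it by $\pm(\Upsilon_1-(\Upsilon_0\setminus\{\beta\}))$, using new letters for the rest of the exchange. Split every block. Property (P) follows from the properties of an exchange.

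*Round 2.* Call a block *special* if it has $j$ letters in $V$. Split every special block. Each of its $j$-subsets passes to exactly one new block of the same sign. Each new block has at most $j$ old letters, so (P) persists.

Each exchange of this round contains exactly one remaining special block. The letters of that block outside $V$ were created in that exchange. No block contains letters created in two different exchanges of this round.

*Round 3.* By the nonnegativity assumption, we can match the negative special blocks with distinct positive special blocks having the same $j$-set $e\subseteq V$ and the same trace on it. Consider such a pair $\beta-\beta'$. Their supports meet exactly in $e$. In an exchange for $\beta$, identify $\beta'$ with $\beta_g$, where
$$g(X)=\prod_{a_i\in e}(X-i),$$
and take all other letters new. Replace the pair by
$$(\Upsilon_1\setminus\{\beta'\})-(\Upsilon_0\setminus\{\beta\}).$$

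Different exchanges of this round share only letters of $V$. By Round 2, the letters that any old block shares with this exchange lie within the support of $\beta$ or within that of $\beta'$. Hence the intersection bounds in (P) persist.

The $j$-subsets of $\beta$ and $\beta'$ other than $e$ pass to new blocks of the same sign. No new block contains $e$. Every other $j$-set used by the exchange was previously unused, and now lies in two blocks of opposite signs. Thus (P) holds, and no negative block is special.

To finish, for each negative block $-\beta$ add a closed family containing $\beta$, with all its other letters new. This cancels every negative block and leaves a separated family $\mathcal Q$.

By (P), a $j$-set lies in at most one negative block, and no $j$-subset of $V$ does. Hence the traces inside $V$ are unchanged. Every other $j$-set had trace zero and receives the trace of at most one closed family. The three conclusions follow. $\blacksquare$

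### C. Balanced Gadgets

A *gadget of order $r$* is a pair $(\mathcal P,\Phi)$ such that $\mathcal P$ is a packing, $\Phi$ takes values in $\{0,1\}$, the smallest sets with $\Phi(e)=1$ have size $r$, and
$$\partial\mathcal P=W(\Phi).$$

**Lemma 6.** Let $0\le r\le n$, let $m\ge n$, and let $\omega$ be a positive multiple of $\omega_*$. There is a gadget of order $r$ for which $\Phi$ is $(\omega,m)$-balanced. If $r=0$, its packing can be chosen to contain any given packing.

*Proof.* Call $(\mathcal P,\Phi)$ *$j$-good* if $\mathcal P$ is a packing, $\Phi$ is an $(\omega,m)$-balanced signed hypergraph with values in $\{0,1\}$ on sets of size less than $j$, and
$$W(\Phi)-\partial\mathcal P\in L_j.$$
For $1\le j\le n$, we turn a $j$-good pair into a $(j+1)$-good pair. The packing is only enlarged, and $\Phi$ is unchanged on sets of size less than $j$. The new $\Phi$ will equal $1$ on at least one $j$-set.

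*Step 1: A signed solution.* Choose a combination $\Psi$ of blocks of rank $j$ with
$$W(\Phi)-\partial\mathcal P-\partial\Psi\in L_{j+1}. \tag{11}$$
By Lemma 1, for every $j$-set $e$,
$$\operatorname{wt}_e(\partial\mathcal P+\partial\Psi)=\Phi(e)\tau_e. \tag{12}$$

Let $V_0$ be a finite set of at least $j$ letters containing all letters used so far. For each $j$-set $e\subseteq V_0$, Lemma 3 gives a configuration $\rho_e$ of weight $\tau_e-\operatorname{wt}_e(\partial\mathcal P)$. We apply Lemmas 4 and 5 with modulus $j!\,\omega$. By (12) and Lemma 4, $\operatorname{tr}_e(\Psi)-\rho_e$ is a sum of terms $\varepsilon\kappa$, where $\varepsilon=\pm1$ and $\kappa$ is realizable.

*Step 2: Moving the excess to new sets.* For each such term, choose a sum $X$ of blocks with trace $\kappa$ on $e$. Add $-\varepsilon\Delta_eX$ to $\Psi$, using new twins. By (2), this is null, and among the $j$-sets it affects only the $2^j$ transversals of the twin pairs. It removes $\varepsilon\kappa$ from $e$ and places a renamed copy of $\pm\kappa$ on each other transversal.

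At each of those other transversals with a negative sign, add a closed family having the corresponding copy of $\kappa$ as its trace. Take all its other letters new. The resulting combination has trace $\rho_e$ on each $j$-set $e\subseteq V_0$, and an admissible trace on every other $j$-set.

Apply Lemma 5, with $V$ containing $V_0$ and all letters now in use. We obtain a separated family $\mathcal Q$ such that $\mathcal Q-\Psi$ is $(j!\,\omega,j)$-null and
$$\operatorname{wt}_e(\partial\mathcal P+\partial\mathcal Q)=F(e)\tau_e,\qquad F(e)\in\{0,1\}, \tag{13}$$
for every $j$-set $e$. Here $F(e)=1$ for $e\subseteq V_0$.

The sum $\mathcal P+\mathcal Q$ is a packing. Indeed, $\mathcal Q$ covers no item of level less than $j$, and (13) handles level $j$. A block of $\mathcal Q$ shares at most $j$ letters with any other block, so no item of higher level is covered twice.

*Step 3: Restoring balance.* Put $H(e)=F(e)-\Phi(e)$ on $j$-sets, and $H=0$ elsewhere. By (12) and (13), $W(H)$ is the level-$j$ part of $\partial(\mathcal Q-\Psi)$. Equation (3) gives
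$$\deg_jH(S)\equiv0\pmod\omega\qquad\text{for }|S|<j. \tag{14}$$

Take a set $Y$ of $m-j$ new letters. For $j$-sets $e$ disjoint from $Y$ and subsets $T\subseteq Y$ of size at most $n-j$, put $\Xi(e\cup T)=H(e)$. Put $\Xi=0$ elsewhere.

This signed hypergraph is $(\omega,m)$-balanced. If $|S\setminus Y|=j$, then (4) holds with equality. If $|S\setminus Y|>j$, both sides vanish. If $|S\setminus Y|<j$, then $\Xi(S)=0$, and each degree at $S$ is a multiple of $\deg_jH(S\setminus Y)$, so (14) applies.

Now consider
$$v=W(\Xi)-\partial(\mathcal Q-\Psi).$$
Its items have level at least $j$. It is $(\omega,j)$-null by (3) and (4). By Lemma 1, (12) and (13), it satisfies $\pi(v)=0$ and has weight zero on every $j$-set. Theorem 1 gives $v\in L_{j+1}$. Together with (11), this shows that $(\mathcal P+\mathcal Q,\Phi+\Xi)$ is $(j+1)$-good.

*Step 4: Starting the induction.* For $r\ge1$, start with the $r$-good pair $(\varnothing,0)$.

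For $r=0$, let $\Phi$ be the indicator of the subsets of $[m]$ of size at most $n$. By Lemma 3, we can add blocks of rank zero to the given packing so that its weight on $\varnothing$ becomes $\tau_\varnothing$. Choose these blocks on pairwise disjoint sets of new letters. The result is a packing $\mathcal P$. Lemma 1 and Theorem 1 with $j=0$ show that $(\mathcal P,\Phi)$ is $1$-good.

In either case, iterate until the pair is $(n+1)$-good. Since $L_{n+1}=0$, it is the required gadget. $\blacksquare$

### D. Proof of the Main Theorem

An *$r$-graph* is a hypergraph whose edges have size $r$; isolated vertices are allowed. Its *maximum degree* is the largest number of edges containing an $(r-1)$-set. We use the following form of the design theorem.

**Theorem 3 (Glock, Kühn, Lo and Osthus [16]).** Let $r\ge1$, and let $F$ be an $r$-graph with at least one edge and more than $r$ vertices. There are positive integers $\omega_F,\kappa$ and a constant $\gamma>0$ such that the following holds for all sufficiently large $m$.

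Let $G$ be an $r$-graph on $[m]$ in which every set of size less than $r$ lies in a multiple of $\omega_F$ edges. Let $O$ be an $(r+1)$-graph on $[m]$. Suppose that $O$ and the complement of $G$ have maximum degree at most $\gamma m$. Then the edges of $G$ can be partitioned into copies of $F$ whose vertex sets satisfy the following conditions:

- any two share at most $r$ vertices;
- every $r$-set lies in at most $\kappa$ of them;
- none contains an edge of $O$.

In the numbering of the arXiv version of [16], Theorem 3.8 gives this for weakly regular $F$. It is applied to the complete complex with $O$ and the complement of $G$ removed, which is a supercomplex by Example 3.3 and Proposition 4.5. Every $1$-graph is weakly regular. For $r\ge2$, Lemma 8.2 supplies a weakly regular $r$-graph with a well separated decomposition into copies of any given $F$, and one composes the two decompositions.

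*Proof of Theorem 2.* Assign distinct colors to the prescribed codes, if there are any. This gives a packing $\mathcal P_0$.

We first choose finitely many gadgets. Put $\omega_{n+1}=\omega_*$, and proceed through $r=n,n-1,\dots,0$. For each residue class modulo $n!\,\omega_{r+1}$, take a representative $m_0\ge n$. By Lemma 6, fix an $(\omega_{r+1},m_0)$-balanced gadget of order $r$, containing $\mathcal P_0$ if $r=0$. This gadget is $(\omega_{r+1},m)$-balanced for every $m\ge n$ in the same residue class.

For $r\ge1$, associate with each chosen gadget the $r$-graph whose edges are the $r$-sets with $\Phi(e)=1$. Its vertex set consists of all letters of the gadget. Let $\omega_r$ be a common multiple of $\omega_{r+1}$ and the integers $\omega_F$ of these $r$-graphs.

Let $m=q-1$ be sufficiently large, and use the gadgets for its residue classes. Place the gadget of order zero in $[m]$ without renaming. For $r=1,\dots,n$, we place renamed copies of the gadget of order $r$.

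Let $\Phi$ be the sum of the hypergraphs placed before step $r$. We maintain two conditions:

1. $\Phi$ takes values in $\{0,1\}$ and equals $1$ on every subset of $[m]$ of size less than $r$;
2. every $(r-1)$-set lies in the vertex sets of $O(1)$ placed gadgets, with a constant independent of $m$.

Both hold before step $1$.

At step $r$, let $G$ consist of the $r$-subsets of $[m]$ with $\Phi(e)=0$. Every earlier gadget is balanced modulo a multiple of $\omega_r$. Hence, for $S\subseteq[m]$ with $|S|<r$, the number of edges of $G$ containing $S$ is
$$\binom{m-|S|}{r-|S|}-\deg_r\Phi(S)\equiv0\pmod{\omega_r}.$$

Let $O$ consist of the $(r+1)$-sets contained in the vertex set of an earlier gadget. By condition 2, both $O$ and the complement of $G$ have bounded maximum degree. Apply Theorem 3 to the $r$-graph of the gadget of order $r$, and place a copy of the whole gadget on each resulting copy of that $r$-graph.

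The new gadgets use every remaining $r$-set once and no smaller set. Each shares at most $r$ letters with any other gadget, new or old. Hence no larger set is used twice. Both conditions hold for the next step.

After step $n$, the boundaries of all placed blocks sum to
$$\sum_{e\subseteq[m],\ |e|\le n}W_e.$$
Thus every item over $\Sigma_q$ is covered exactly once, and the color classes form a partition into $\Lambda_q$ perfect codes. The blocks of $\mathcal P_0$ are included, so the prescribed codes lie in distinct classes. $\blacksquare$

In *deterministic one-way synchronization*, a sender holding $x\in\Sigma_q^n$ transmits a message $h(x)$. The receiver must recover $x$ from this message and any $y\in D_t^b(x)$.

**Corollary 1.** Fix $n,t,b$ with $n\ge\max\{4,tb+2\}$. For every sufficiently large $q$, the minimum number of messages for deterministic one-way synchronization is exactly $\Lambda_q$. Moreover, $M_q(n,(t,b))\ge q^n/\Lambda_q$.

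*Proof.* A function $h$ permits recovery if and only if each of its fibers is a code. The minimum is therefore $\chi_q(n,(t,b))=\Lambda_q$. The largest class of the partition gives the second statement. $\blacksquare$

**Remark 1.** We have $\Lambda_q\le Bq^d$. Suppose also that $b\mid n$ and $k\ge2b$. For large $q$, Corollary 1 and the upper bound in [1, Theorem 8] give
$$\frac{q^k}{B}\le M_q(n,(t,b))\le\frac{q^k}{B}+O(q^{k-1}).$$
This removes the factor $1-o(1)$ from the lower bound in [1, Theorem 7] for these parameters.

## V. An Obstruction for $n=tb+1$

In this section, we show that Theorem 2 fails when only one symbol survives.

**Proposition 1.** Let $n=tb+1$. For every sufficiently large $q\equiv1\pmod{t+1}$, we have $\chi_q(n,(t,b))>\Lambda_q$.

*Proof.* The ball $D(x)$ is the set of symbols at the $t+1$ positions $1,b+1,\dots,tb+1$. Put $\delta(x)=t+1-|D(x)|\ge0$. In a perfect code, the ball sizes sum to $q$. The values $\delta(x)$ therefore sum to $-q\equiv t\pmod{t+1}$, and hence to at least $t$.

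On the other hand, $\delta(x)$ is at most the number of pairs of those positions carrying equal symbols. A partition into perfect codes would give
$$t\Lambda_q\le\sum_{x\in\Sigma_q^n}\delta(x)\le\binom{t+1}{2}q^{n-1}.$$
By (1), $\Lambda_q=(t+1+o(1))q^{n-1}$. This is a contradiction for large $q$. $\blacksquare$

**Remark 2.** The assumption $n\ge4$ was used only to make (10) strict. For $(n,t,b)=(3,1,1)$, its two sides are equal, and our argument does not decide whether a partition exists.

## VI. Conclusion and Further Research

We proved that, for $n\ge\max\{4,tb+2\}$ and all sufficiently large alphabets, the words of length $n$ split into perfect $(t,b)$-burst-deletion-correcting codes. The insertion-ball lower bound for one-way synchronization is therefore exact in this range. Words with repeated symbols are what remove the congruence conditions on the alphabet size.

Several questions remain open.

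- First, the threshold on $q$ given by the proof is enormous. It would be useful to know whether a threshold polynomial in $n$ suffices for fixed $t$ and $b$.
- Second, the proof provides no checksum comparable to the VT syndrome. An explicit partition with efficient decoding would be valuable even for $t=1$.
- Third, perfect codes with the same parameters can have different sizes, so Theorem 2 does not determine $M_q(n,(t,b))$ exactly.
- Finally, the case $(n,t,b)=(3,1,1)$ requires a separate argument.

## References

[1] C. Wang, X. Kong, E. Yaakobi, and T. M. Duman, "Bounds on multiple $b$-burst deletion-correcting codes," arXiv:2606.01245, 2026.

[2] R. R. Varshamov and G. M. Tenengolts, "Codes which correct single asymmetric errors," *Avtomatika i Telemekhanika*, vol. 26, 1965.

[3] V. I. Levenshtein, "On perfect codes in deletion and insertion metric," *Discrete Math. Appl.*, vol. 2, 1992.

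[4] Z. Lan, Y. Sun, W. Yu, and G. Ge, "Sequence reconstruction under channels with multiple bursts of insertions or deletions," *IEEE Trans. Inf. Theory*, 2026.

[5] D. Cullina, A. A. Kulkarni, and N. Kiyavash, "A coloring approach to constructing deletion correcting codes from constant weight subgraphs," in *Proc. IEEE ISIT*, 2012.

[6] V. I. Levenshtein, "Asymptotically optimum binary code with correction for losses of one or two adjacent bits," *Problemy Kibernetiki*, vol. 19, 1967.

[7] P. A. H. Bours, "On the construction of perfect deletion-correcting codes using design theory," *Des. Codes Cryptogr.*, vol. 6, pp. 5–20, 1995.

[8] Y. M. Chee, G. Ge, and A. C. H. Ling, "Spectrum of sizes for perfect deletion-correcting codes," *SIAM J. Discrete Math.*, vol. 24, 2010.

[9] H. K. Kim, J. Y. Lee, and D. Y. Oh, "Construction of optimal codes in deletion and insertion metric," arXiv:1003.4057, 2010.

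[10] X. Kong, I. Tamo, and H. Wei, "Combinatorial alphabet-dependent bounds for insdel codes," *IEEE Trans. Inf. Theory*, 2025.

[11] J. Kahn, "Asymptotically good list-colorings," *J. Combin. Theory Ser. A*, vol. 73, 1996.

[12] P. Keevash, "The existence of designs," arXiv:1401.3665, 2014.

[13] P. Keevash, "The existence of designs II," arXiv:1802.05900, 2018.

[14] P. Keevash, "A short proof of the existence of designs," arXiv:2411.18291, 2024.

[15] E. En Gad, "Polynomially larger deletion codes by linear hashing of substring counts," arXiv:2609.19493, 2026.

[16] S. Glock, D. Kühn, A. Lo, and D. Osthus, "Hypergraph $F$-designs for arbitrary $F$," arXiv:1706.01800. Published within "The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$," *Mem. Amer. Math. Soc.*, vol. 284, 2023.

[17] J. E. Graver and W. B. Jurkat, "The module structure of integral designs," *J. Combin. Theory Ser. A*, vol. 15, 1973.

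[18] R. M. Wilson, "The necessary conditions for $t$-designs are sufficient for something," *Utilitas Math.*, vol. 4, 1973.
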